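# Tight Bounds on the Number of Nonzeros in Ideal MIP Relaxations of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nonzero coefficients a mixed-integer program (MIP) with binary variables needs, in the worst case, to enclose the graph of a 1-Lipschitz function on $[0,1]^d$ within an error $\epsilon$, for fixed $d$. For ideal formulations the answer is $\Theta(\epsilon^{-d}/\log(1/\epsilon))$. The lower bound allows arbitrary real coefficients, auxiliary variables, and semidefinite constraints, while the upper bound is attained by a locally ideal linear model. For linear models that need not be ideal but must stay accurate under an integrality tolerance $\tau\le\epsilon^2$, the answer is $\Theta(\epsilon^{-d}/\log(1/\tau)+\epsilon^{-d/2})$. Our main tool is a bound on the metric entropy of projections of sparse spectrahedra. It also shows that the sparsest linear or semidefinite extended formulation of almost every 0/1 polytope in $\mathbb R^n$ has $\Theta(2^n/n)$ nonzeros.

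*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Relaxation, Ideal Formulation, Extended Formulation, Sparsity.

## 1. Introduction

Burlacu, Geißler, and Schewe [5] solve mixed-integer nonlinear programs (MINLPs) by enclosing the graph of each nonlinearity in a piecewise linear relaxation, which they refine adaptively. They represent it by the incremental model as extended in [6]. This model is locally ideal [12], i.e., the binary variables are integral at every vertex of its continuous relaxation.

Section 3.3 of [5] bounds the size of the resulting MIPs for Lipschitz functions. The benchmark used there is $\Theta(\epsilon^{-d})$, the number of evaluations needed to approximate such a function. On a uniform triangulation, the incremental model has this order of variables, constraints, and nonzeros. However, a bound on function evaluations is not a bound on formulations. We ask how much could be gained by any other refinement rule together with any other model.

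We measure a model by its number of nonzero coefficients. For fixed $d$, binary integer variables, and the worst 1-Lipschitz function on $[0,1]^d$, we obtain the following orders.

| Requirement on the model | Nonzeros | Theorems |
|---|---|---|
| ideal, linear or semidefinite | $\Theta(\epsilon^{-d}/\log(1/\epsilon))$ | 3.1, 3.6 |
| linear, integrality tolerance $0<\tau\le\epsilon^2$ | $\Theta(\epsilon^{-d}/\log(1/\tau)+\epsilon^{-d/2})$ | 3.2, 3.8 |
| linear, exact integrality | $\Theta(\epsilon^{-d/2})$ | 3.2, 3.8 |

Thus, among ideal models, the benchmark of [5] can be improved by one logarithmic factor and no more. Adaptivity does not help in the worst case (Corollary 3.7). Up to that factor, requiring idealness squares the number of nonzeros.

If all coefficients have $O(\log(1/\epsilon))$ bits, the first lower bound follows by counting. The difficulty is that one real coefficient can store many function values. The last row shows that MIPs can exploit this, and we prove that ideal ones cannot.

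The closest earlier work concerns extended formulations with real coefficients. Rothvoß [13] shows that some 0/1 polytopes need $2^{(1-o(1))n/2}$ inequalities. Briët, Dadush, and Pokutta [4] treat semidefinite extensions, and Averkov, Kaibel, and Weltge [2] treat general well-separated families of polytopes. These proofs normalize a formulation and then discretize all entries of the normalized data. Since normalization destroys sparsity, they give at most about the square root of our bounds when read as statements on nonzeros. We also normalize, but we express the dense normal form as a rational function of the few original coefficients and count its approximate values with Warren's theorem [16]. Bounding the entropy of algebraic images by degree and dimension is a classical idea; see [18].

Vielma [14] proves lower bounds for ideal formulations without auxiliary continuous variables. Hrubeš and Talebanfard [8] use Warren's theorem to bound the number of inequalities in formulations that need not be ideal. The last row of the table is essentially known in another language. Yarotsky [17] shows that ReLU networks need $\Theta(\epsilon^{-d/2})$ weights, and our proofs for this row adapt the underlying techniques of [3] and [7]. Our ideal model combines Lupanov's method [10], the difference coding of [9], and logarithmic encodings as in [15].

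Section 2 defines the problem and two sparse models. Section 3 analyzes these models and proves the lower bounds. Section 4 applies the technique to 0/1 polytopes.

## 2. Problem Statement and Models

Throughout, $d\ge1$ is fixed and $\epsilon>0$ is sufficiently small in terms of $d$. Implied constants depend only on $d$. Let $\mathcal L$ be the set of functions $f\colon[0,1]^d\to\mathbb R$ that are 1-Lipschitz in the Euclidean norm, and let
$$T_\epsilon(f):=\{(x,y): x\in[0,1]^d,\ |y-f(x)|\le\epsilon\}.$$

### 2.1. MIP Relaxations.

A *model* $M$ is a constraint
$$A(\xi):=A_0+\sum_{k=1}^p\xi_kA_k\succeq0,\qquad \xi=(x,y,z,w),\tag{1}$$
with real symmetric matrices $A_k$. Here $x\in\mathbb R^d$, $y\in\mathbb R$, the vector $z\in\mathbb R^b$ contains the binary variables, and $w$ contains auxiliary continuous variables. We require that (1) implies $0\le z\le1$.

The *nonzeros* of $M$ are the nonzero entries of $A_0,\dots,A_p$. The model is *linear* if all $A_k$ are diagonal, so that (1) is a system of linear inequalities. An equation counts as two inequalities.

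Let $P(M)$ be the projection of the solution set of (1) on $(x,y,z)$. For $\tau\ge0$ we set
$$R_\tau(M):=\{(x,y):(x,y,z)\in P(M)\text{ and }\|z-z^*\|_\infty\le\tau\text{ for some }z\text{ and some }z^*\in\{0,1\}^b\}.$$
These are the points accepted by a solver that has integrality tolerance $\tau$ and is otherwise exact.

**Definition 2.1.** A model $M$ is an *$(\epsilon,\tau)$-relaxation* of $f$ if $R_0(M)$ contains the graph of $f$ and $R_\tau(M)\subseteq T_\epsilon(f)$. For $\tau=0$ we call it an *$\epsilon$-relaxation*.

**Definition 2.2.** A model $M$ is *ideal* if $P(M)$ is the convex hull of its points with $z\in\{0,1\}^b$.

Every locally ideal linear model with bounded $R_0(M)$ is ideal. We prove the upper bound for the stronger property and the lower bound for the weaker one.

### 2.2. Two Sparse Models.

Let $f\in\mathcal L$, and let $h$ be the largest integer power of two with $r:=(d+1)h\le\epsilon/4$. We split $[0,1]^d$ into $N:=h^{-d}=\Theta(\epsilon^{-d})$ cells $a+[0,h]^d$ and put $F(a):=h\lfloor f(a)/h\rfloor$. On each cell we have $|f-F(a)|\le r$. Hence the boxes
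$$C(a):=(a+[0,h]^d)\times[F(a)-r,F(a)+r]$$
cover the graph of $f$ and lie in $T_{\epsilon/2}(f)$.

Let $L\le N$ be a power of two. We tile the grid by $N/L$ translates of a box of $L$ cells. We call them *blocks* and denote their lower corners by $a_i$. Traversing a block in snake order gives offsets $\gamma_0=0,\gamma_1,\dots,\gamma_{L-1}$ with $\|\gamma_l-\gamma_{l-1}\|=h$. The *pattern* of block $i$ is the function
$$\pi_i(l):=F(a_i+\gamma_l)-F(a_i).$$
Its increments lie in $\{-h,0,h\}$, so at most $3^L$ patterns occur.

A *selector* is a vector $u\ge0$ indexed by $\{0,1\}^q$ with $\sum_iu_i=1$, together with the binary variables $z=\sum_iu_i\,i$. It can be written with $O(2^q)$ nonzeros. To this end, we introduce $u_\alpha=u_{\alpha0}+u_{\alpha1}$ for all binary strings $\alpha$ of length less than $q$ and set $z_k=\sum_{|\alpha|=k-1}u_{\alpha1}$. For every $i\in\{0,1\}^q$,
$$1-u_i\le\sum_ju_j\|j-i\|_1=\|z-i\|_1.\tag{2}$$

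Both models use a selector $u$ for the block and a selector $v$ for the position in the block. The *Pattern Model* has a further variable $v_{\pi,l}\ge0$ for every occurring pattern $\pi$ and every position $l$. Its constraints are
$$\sum_lv_{\pi,l}=\sum_{i:\pi_i=\pi}u_i\quad\text{for all }\pi,\qquad v_l=\sum_\pi v_{\pi,l}\quad\text{for all }l,\tag{3a}$$
$$(x,y)=\sum_iu_i\,(a_i,F(a_i))+\sum_{\pi,l}v_{\pi,l}\,(\gamma_l,\pi(l))+e,\qquad e\in[0,h]^d\times[-r,r].\tag{3b}$$

For the *Digit Model*, we choose $\beta^i\in\{0,1\}^{2L-2}$ with $\pi_i(l)-\pi_i(l-1)=h(\beta^i_{2l-1}-\beta^i_{2l})$ and store it in the number $\sigma_i:=\sum_k2^{-k}\beta^i_k$. With further binary variables $\beta\in[0,1]^{2L-2}$ and continuous variables $y_l$, the constraints are
$$\sum_k2^{-k}\beta_k=\sum_iu_i\sigma_i,\tag{4a}$$
$$y_0=\sum_iu_iF(a_i),\qquad y_l=y_{l-1}+h(\beta_{2l-1}-\beta_{2l})\quad\text{for }l=1,\dots,L-1,\tag{4b}$$
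$$|y-y_l|\le r+(d+1)(1-v_l)\quad\text{for }l=0,\dots,L-1,\tag{4c}$$
$$x-\sum_iu_ia_i-\sum_lv_l\gamma_l\in[0,h]^d.\tag{4d}$$

## 3. Theoretical Results

We first analyze the two models. We then bound the number of essentially different sets that sparse constraints can describe and deduce that both models are optimal.

### 3.1. Upper Bounds.

**Theorem 3.1.** *Every $f\in\mathcal L$ has a locally ideal linear $\epsilon$-relaxation with $O(\epsilon^{-d}/\log(1/\epsilon))$ nonzeros and $d\log_2(1/\epsilon)+O(1)$ binary variables.*

*Proof.* Take the Pattern Model, where $L$ is the largest power of two with $L\le\frac14\log_2N$. Since $3^L\le\sqrt N$, the number of nonzeros is $O(N/L+3^LL)=O(N/\log N)$. There are $\log_2N$ binary variables.

If these are integral, then (2) gives $u_i=v_l=1$ for some $i$ and $l$. Hence $v_{\pi_i,l}=1$, and (3b) describes the box $C(a_i+\gamma_l)$. Every pair $(i,l)$ is feasible, so the model is an $\epsilon$-relaxation.

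Now consider a network with a source, a sink, and one node per pattern. Block $i$ is an arc from the source to $\pi_i$, and $(\pi,l)$ is an arc from $\pi$ to the sink. The variables $u_i$ and $v_{\pi,l}$ range over the unit flows in this network, and $e$ ranges over a box. All other variables are linear functions of these, and their bounds hold automatically. The continuous relaxation is therefore affinely isomorphic to the product of a flow polytope and a box. At each vertex the flow is a path, so the binary variables are integral. □

For $\tau=0$ we read $\log(1/\tau)$ as $\infty$.

**Theorem 3.2.** *Let $0\le\tau\le\epsilon^2$. Every $f\in\mathcal L$ has a linear $(\epsilon,\tau)$-relaxation with $O(\epsilon^{-d}/\log(1/\tau)+\epsilon^{-d/2})$ nonzeros.*

*Proof.* Take the Digit Model, where $L$ is the largest power of two with $L\le\min\{\frac14\log_2(1/\tau),\sqrt N\}$. It has $O(N/L+L)$ nonzeros, as claimed.

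A point of the graph over the cell at $a_i+\gamma_l$ is feasible with $u_i=v_l=1$ and $\beta=\beta^i$. The constraints (4c) for the other positions hold because values of $f$ and $F$ differ by at most $d+1$.

Conversely, consider a solution whose binary variables are within $\tau$ of integers, and put $\theta:=\tau\log_2N$. By (2), there are $i$ and $l$ with $u_i,v_l\ge1-\theta$. Let $\beta^*$ be the rounding of $\beta$. Then (4a) gives
$$\Big|\sum_k2^{-k}\beta^*_k-\sigma_i\Big|\le\tau+\theta<4^{-L},$$
because $\tau+\theta\le\sqrt\tau\,\epsilon(1+\log_2N)$, $\sqrt\tau\le4^{-L}$, and $\epsilon$ is small. Both numbers on the left are multiples of $4^{-L}$. They are therefore equal, and $\beta^*=\beta^i$.

It follows from (4b) and (4c) that
$$|y-F(a_i+\gamma_l)|\le r+2(d+1)\theta+2hL\tau.$$
By (4d), $x$ is a convex combination of points of cells, so $x\in[0,1]^d$. Its distance from the cell at $a_i+\gamma_l$ is at most $2d\theta$. Moreover, $\theta=O(\epsilon^2\log(1/\epsilon))$ and $L\tau\le4^L\tau\le\sqrt\tau\le\epsilon$. Altogether,
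$$|y-f(x)|\le\epsilon/2+O(\epsilon^2\log(1/\epsilon))\le\epsilon.\qquad\square$$

### 3.2. Counting Continuous Relaxations.

We use the following form of Warren's theorem.

**Proposition 3.3** ([16]; see [1] for zero signs). *Let $J,k,\Delta\ge1$. A list of $J$ real polynomials of degree at most $\Delta$ in $k$ variables attains at most $(8\mathrm e\Delta J)^k$ sign vectors in $\{-,0,+\}^J$.*

A *template of size $s$* is an affine map $\omega\mapsto(A_0(\omega),\dots,A_p(\omega))$ into tuples of symmetric $m\times m$ matrices, where $m$, $p$, and the dimension of $\omega$ are at most $s$. For fixed $n\le p$, let $P(\omega)$ be the projection of $\{\xi:A(\xi)\succeq0\}$ on the first $n$ coordinates. Hausdorff distances refer to the maximum norm.

Note that the next theorem places no bound on $\omega$ or on the remaining coordinates of $\xi$.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Fix a template of size $s\ge2$, and let $0<\eta\le1$. Any family of nonempty sets $P(\omega)\subseteq[-1,1]^n$ with pairwise Hausdorff distances greater than $\eta$ has at most $(s/\eta)^{Cs}$ members.*

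*Proof.* We assign a normal form to each member, show that close normal forms give close sets, and count the normal forms up to a small error.

*Step 1: Regularization.* Let $P=P(\omega)$ be a member. Choose a finite $\eta/4$-net of $P$ and a feasible preimage of each of its points. Let $\rho$ exceed the maximum norms of these preimages. For $\lambda\ge0$, put
$$Q_\lambda:=\{\xi:A(\xi)+\lambda I\succeq0,\ -\rho\le\xi_k\le\rho\text{ for all }k\}.$$
These compact sets decrease to $Q_0$ as $\lambda\downarrow0$. Fix $\lambda>0$ so small that every point of $Q_\lambda$ is within $\eta/4$ of $Q_0$. The projection $\tilde P$ of $Q_\lambda$ then has Hausdorff distance at most $\eta/4$ from $P$. In particular, $\tilde P\subseteq[-2,2]^n$.

From now on, $A(\xi)$ denotes the block diagonal matrix that describes $Q_\lambda$, and $m\le3s$ denotes its order. Its coefficient matrices are affine in $(\omega,\rho,\lambda)$. It is positive definite at the chosen preimages. Because of the box constraints, $A_1,\dots,A_p$ are linearly independent.

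*Step 2: Normal form.* We use the analytic center, as in interior point methods [11]. Let $c$ maximize $\det A(\xi)$ over $Q_\lambda$. Then $A(c)\succ0$, so $c$ is an interior point and
$$\operatorname{tr}(A(c)^{-1}A_k)=0\quad\text{for }k=1,\dots,p.\tag{5}$$

Let $D_i>0$ be the leading principal minors of $A(c)$, with $D_0=1$. Let $U$ be the lower triangular matrix whose $i$th row is the last row of the adjugate of the leading $i\times i$ submatrix of $A(c)$, padded with zeros. Then $UA(c)$ is upper triangular with diagonal entries $D_i$. Hence $UA(c)U^\top$ is upper triangular and symmetric, so it is diagonal, with entries $D_iD_{i-1}$. We set
$$t_i:=(D_iD_{i-1})^{-1/2},\qquad W:=\operatorname{diag}(t)\,U,\qquad B_k:=WA_kW^\top.\tag{6}$$
Then $WA(c)W^\top=I$, and (5) gives $\operatorname{tr}B_k=0$.

We equip $\mathbb R^{m\times m}$ with the Frobenius inner product and norm. Let $\mathcal V$ be the span of $B_1,\dots,B_p$, and let $\Gamma$ be their Gram matrix, which is positive definite. The dual basis and the orthogonal projector onto $\mathcal V$ are
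$$H_k:=\sum_l(\Gamma^{-1})_{kl}B_l,\qquad\Pi X:=\sum_k\langle H_k,X\rangle B_k.\tag{7}$$
The substitution $X=\sum_k(\xi_k-c_k)B_k$ shows that
$$\tilde P=\{(c_k+\langle H_k,X\rangle)_{k\le n}:X\in K\},\qquad K:=\{X\in\mathcal V:I+X\succeq0\}.$$

For $X\in K$ we have $\operatorname{tr}X=0$, and therefore
$$\|X\|\le\|I+X\|\le\operatorname{tr}(I+X)=m.$$
On the other hand, $K$ contains the unit ball of $\mathcal V$. Thus $c_k\pm\|H_k\|\in[-2,2]$ for $k\le n$, which gives $|c_k|\le2$ and $\|H_k\|\le2$.

The *normal form* consists of $c_k$ and $H_k$ for $k\le n$, together with the $m^2\times m^2$ matrix $\Pi$. It has $O(s^4)$ entries, all in $[-2,2]$.

*Step 3: Stability.* Put $\kappa:=\eta/(1000s^4)$ and $\delta:=m^2\kappa$. Suppose that the normal forms of two members $P$ and $P'$ differ by at most $\kappa$ in each entry. Then $|c_k-c_k'|$, $\|H_k-H_k'\|$, and the operator norm of $\Pi-\Pi'$ are at most $\delta$.

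Let $X\in K$. Since $\Pi X=X$, we have $\|\Pi'X-X\|\le\delta m$, and hence $(1+\delta m)I+\Pi'X\succeq0$. Consequently,
$$X':=\frac{\Pi'X}{1+\delta m}\in K',\qquad\|X'-X\|\le\delta m^2+\delta m\le2\delta m^2.$$
The corresponding points of $\tilde P$ and $\tilde P'$ differ in coordinate $k$ by at most
$$|c_k-c'_k|+|\langle H_k-H_k',X\rangle|+|\langle H_k',X-X'\rangle|\le\delta+\delta m+4\delta m^2\le6m^4\kappa\le\eta/2.$$
By symmetry and Step 1, the Hausdorff distance of $P$ and $P'$ is at most $\eta$. So they are the same member of the family.

*Step 4: Counting.* We now regard $\Omega:=(\omega,\rho,\lambda,c,t)$ as a vector of at most $6s$ independent variables, ignoring the conditions that determined $c$ and $t$. The entries of $A(c)$ are polynomials of degree at most 2 in $\Omega$. Those of $B_k$ in (6) have degree at most $4m$, and those of $\Gamma$ have degree at most $8m$.

By (7) and Cramer's rule, each entry of the normal form equals $g(\Omega)/\det\Gamma(\Omega)$ for a polynomial $g$ that depends only on the template and on the position of the entry. Numerator and denominator have degree at most $8mp+1\le25s^2$.

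Consider the polynomials $g-j\kappa\det\Gamma$ for all these $g$ and all integers $j$ with $|j|\le2/\kappa+1$. There are $O(s^8/\eta)$ of them. At a point $\Omega$ that arises from a member of the family, $\det\Gamma$ is positive. The signs of the polynomials therefore locate each entry of the normal form in an interval of length $\kappa$. By Step 3, different members have different sign vectors. Proposition 3.3 bounds their number by $(s/\eta)^{Cs}$. □

The theorem applies to sparse models as follows. Suppose that a model has at most $s$ nonzeros and that every coordinate on which we project occurs in it. After deleting zero rows, zero columns, and unused variables, we have $m,p\le s$. There are $s^{O(s)}$ choices for $m$, $p$, $b$, and the positions of the nonzeros. Each choice is a template of size $s$ whose parameters are the nonzero values.

### 3.3. Lower Bounds.

Only the error on one side of the graph is needed in the following.

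**Lemma 3.5.** *Let $s\ge2$ and $0<\tau\le\epsilon/(d+1)$. Let $\mathcal F\subseteq\mathcal L$ consist of functions with values in $[-1,1]$ and pairwise uniform distances at least $6\epsilon$. Suppose that every $f\in\mathcal F$ has a model $M_f$ with at most $s$ nonzeros such that $R_0(M_f)$ contains the graph of $f$ and*
$$y\le f(x)+3\epsilon\quad\text{for all }(x,y)\in R_\tau(M_f)\text{ with }x\in[0,1]^d.$$
*Then $\log|\mathcal F|=O(s\log(s/\tau))$.*

*Proof.* Add the bounds $x\in[0,1]^d$ and $|y|\le1$ to every model. This costs $O(1)$ nonzeros, preserves the other assumptions, and gives $P(M_f)\subseteq[-1,1]^{d+1+b}$.

Let $f\ne g$ be functions whose models have the same template. Exchanging them if necessary, choose $a$ with $f(a)\ge g(a)+6\epsilon$. There is a binary $z^*$ with $(a,f(a),z^*)\in P(M_f)$. If some $(x,y,z)\in P(M_g)$ were within $\tau$ of this point, then $(x,y)\in R_\tau(M_g)$ and
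$$f(a)-\tau\le y\le g(x)+3\epsilon\le g(a)+d\tau+3\epsilon.$$
This contradicts $(d+1)\tau\le\epsilon$. Hence $P(M_f)$ and $P(M_g)$ have Hausdorff distance at least $\tau$. We apply Theorem 3.4 with $\eta=\tau/2$ to each of the $s^{O(s)}$ templates. □

Let $G:=6\epsilon\mathbb Z^d\cap[0,1]^d$, so that $|G|\ge(6\epsilon)^{-d}$. For $S\subseteq G$ we define
$$f_S(x):=\max\{0,\,6\epsilon-\operatorname{dist}(x,S)\},\qquad f_\emptyset:=0.$$
The function $f_S$ lies in $\mathcal L$, equals $6\epsilon$ on $S$, and vanishes on $G\setminus S$. These $2^{|G|}$ functions thus have pairwise distances at least $6\epsilon$.

**Theorem 3.6.** *The following holds for all but a fraction $2^{-|G|/2}$ of the sets $S\subseteq G$. Let $M$ be an ideal model, linear or semidefinite, such that $R_0(M)\subseteq[0,1]^d\times[-1,1]$ contains the graph of $f_S$ and*
$$y\le f_S(x)+2\epsilon\quad\text{for all }(x,y)\in R_0(M).\tag{8}$$
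*Then $M$ has $\Omega(\epsilon^{-d}/\log(1/\epsilon))$ nonzeros. In particular, this holds for every ideal $\epsilon$-relaxation of $f_S$.*

*Proof.* Let $2\le s\le\epsilon^{-d}$ and $\tau:=\epsilon/((d+2)s)$. Suppose that $f_S$ has such a model $M$ with at most $s$ nonzeros, so that $b\le s$.

Let $(x,y,z)\in P(M)$ with $\|z-z^*\|_\infty\le\tau$ for a binary $z^*$. Since $M$ is ideal, this point is a convex combination of points of $P(M)$ with binary $z$-part. Let $\theta$ be the total weight of those whose $z$-part differs from $z^*$. As in (2),
$$\theta\le\|z-z^*\|_1\le s\tau=\epsilon/(d+2)<1.$$
The weighted average of the remaining points is a point $(x',y',z^*)$ of the convex set $P(M)$. Hence $(x',y')\in R_0(M)$. Furthermore, $\|x-x'\|\le d\theta$ and $|y-y'|\le2\theta$. With (8) we obtain
$$y\le f_S(x)+2\epsilon+(d+2)\theta\le f_S(x)+3\epsilon.$$

By Lemma 3.5, at most $2^{O(s\log(1/\epsilon))}$ sets $S$ have such a model. This is at most $2^{|G|/2}$ if $s$ is a sufficiently small constant multiple of $\epsilon^{-d}/\log(1/\epsilon)$. □

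Algorithm 1 of [5] requires accuracy only at an optimal solution of the relaxation. In the worst case, this does not lead to sparser models.

**Corollary 3.7.** *There is an $f\in\mathcal L$, depending on $\epsilon$, with the following property. In the MINLP*
$$\min\{y_2-y_1:\ y_1=f(x),\ y_2=f(x),\ x\in[0,1]^d,\ y\in[-1,1]^2\},$$
*replace the two equations by ideal models $M_1$ and $M_2$ that share only $x$, where each $R_0(M_j)\subseteq[0,1]^d\times[-1,1]$ contains the graph of $f$. If the resulting problem has an optimal solution with $|y_j-f(x)|\le\epsilon$ for $j=1,2$, then $M_1$ has $\Omega(\epsilon^{-d}/\log(1/\epsilon))$ nonzeros.*

*Proof.* Take $f=f_S$ as in Theorem 3.6. The assumed solution shows that the optimal value is at least $-2\epsilon$. Every $(x,y_1)\in R_0(M_1)$ extends to a feasible point by $y_2=f(x)$. Hence $M_1$ satisfies (8). □

Finally, we drop idealness and show that Theorem 3.2 is tight over its whole range.

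**Theorem 3.8.** *Let $0\le\tau\le\epsilon^2$. There is an $f\in\mathcal L$ for which every linear $(\epsilon,\tau)$-relaxation has $\Omega(\epsilon^{-d}/\log(1/\tau)+\epsilon^{-d/2})$ nonzeros. The first term alone is a worst-case lower bound for semidefinite models as well.*

*Proof.* It suffices to treat the two terms separately. Suppose that every $f_S$ has an $(\epsilon,\tau)$-relaxation with at most $s$ nonzeros. We may assume $2\le s\le\epsilon^{-d}$. For $\tau>0$, Lemma 3.5 gives
$$|G|=O(s\log(s/\tau))=O(s\log(1/\tau)),$$
which proves the first bound.

Now let the models be linear, and fix one of the $s^{O(s)}$ templates. For $a\in G$, we have $(a,0)\in R_0(M)$ if and only if $a\notin S$. After fixing $x=a$, $y=0$, and a binary $z$, the model becomes a system $Ew\le g$ whose entries are linear in the template parameters.

By Farkas' lemma, this system is infeasible if and only if some minimally dependent set of rows of $E$ has a dependence $\mu>0$ with $\mu^\top g<0$. By Cramer's rule, the signs of the minors of $(E\mid g)$ decide whether this is the case. Over all $a$ and $z$, there are at most $|G|2^{3s+1}$ minors, each of degree at most $s$, and their signs determine $S$. Proposition 3.3 yields
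$$2^{|G|}\le s^{O(s)}\big(8\mathrm es|G|2^{3s+1}\big)^s.$$
Thus $|G|=O(s^2+s\log|G|)$, and $s=\Omega(\epsilon^{-d/2})$. □

## 4. An Application: Sparse Extended Formulations

By an *extended formulation* of a polytope $P\subseteq\mathbb R^n$ we mean a constraint $A(\xi)\succeq0$ whose solution set has projection $P$ on the first $n$ coordinates. Every 0/1 polytope has a linear one with $O(2^n/n)$ inequalities [2, 8]. Hrubeš and Talebanfard [8, Problem 1] ask whether $O(2^{cn})$ inequalities suffice for some $c<1$. With nonzeros in place of inequalities, the answer is negative and we obtain the exact order.

**Theorem 4.1.** *For every nonempty $V\subseteq\{0,1\}^n$, the polytope $\operatorname{conv}V$ has a linear extended formulation with $O(2^n/n)$ nonzeros. For large $n$ and all but at most $2^{2^{n-1}}$ sets $V$, every linear or semidefinite extended formulation with real coefficients has $\Omega(2^n/n)$ nonzeros.*

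*Proof.* For the upper bound, we split the coordinates as in [2]. Let $n\ge4$, choose $q$ with $n/4<2^q\le n/2$, and put
$$\pi_i:=\{l\in\{0,1\}^q:(i,l)\in V\}\quad\text{for }i\in\{0,1\}^{n-q}.$$
Take selectors $u$ and $v$ for $i$ and $l$, variables $v_{\pi,l}\ge0$ for $l\in\pi$, and the constraints (3a). As in the proof of Theorem 3.1, the vertices correspond to the pairs $(i,l)\in V$. The projection on the $z$-variables of the selectors is therefore $\operatorname{conv}V$. There are at most $2^{n/2}$ patterns, so the number of nonzeros is $O(2^{n-q}+n2^{n/2})=O(2^n/n)$.

For the lower bound, a point of $V\setminus V'$ has $\ell_1$-distance at least 1 from $\operatorname{conv}V'$. Distinct 0/1 polytopes thus have Hausdorff distance at least $1/n$. We apply Theorem 3.4 with $\eta=1/(2n)$ to all templates. It follows that at most $(ns)^{O(s)}$ of these polytopes have a formulation with at most $s$ nonzeros. This is at most $2^{2^{n-1}}$ if $s$ is a sufficiently small constant multiple of $2^n/n$. □

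## 5. Conclusion

For Lipschitz nonlinearities in fixed dimension, the incremental model on a uniform triangulation is within one logarithmic factor of the sparsest ideal model in the worst case, and this factor can be gained. No refinement rule, binary encoding, or semidefinite lifting gains more. A polynomial saving requires giving up idealness and solving with an integrality tolerance that is exponentially small in a power of $1/\epsilon$.

Our lower bounds concern nonzeros and do not exclude dense models with far fewer variables and constraints. They also rest on counting, so the hard functions are not explicit. Finding an explicit Lipschitz function that requires $\epsilon^{-d+o(1)}$ nonzeros in every ideal relaxation is left open.
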